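\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=7in,textheight=25cm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\def\ppn{\vskip 6pt\noindent}
\def\R{\mathbb{R}}\def\P{\mathbb{P}}\def\E{\mathbb{E}}
\def\C{\mathbb{C}}\def\G{\mathbb{G}}\def\B{\mathbb{B}}
\def\Fs{\mathcal{F}}\def\Ms{\mathcal{M}}\def\Vs{\mathcal{V}}\def\Gs{\mathcal{G}}
\def\Oas{O_{\mathrm{a.s.}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}
\title{Strong approximation of the empirical copula process and probit kernel estimation for strongly mixing time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
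\noindent The theory of the probit-transformation copula density estimator was built on Stute's representation of the empirical copula process, a result for independent observations. Here that representation is obtained for stationary, tie-free time series whose strong mixing coefficients are $O(k^{-a})$ with $a>1$, in any fixed dimension and under Segers's smoothness conditions on the copula. If the lagged copula densities of each coordinate satisfy the usual growth bound at the corners, the rate of the independent case holds for $a>3$ and can fail for $a<3$, where the optimal exponent of $n$ is $1/(a+1)-1/2$. Without that bound, the optimal exponent is $-(a-1)/(4a)$. The main tool is a Bernstein inequality in which the cost of strong mixing is paid once for all functions of bounded variation. The same idea gives a Kiefer-process approximation of the multivariate empirical process for every $a>1$, at a rate that is optimal up to logarithms when $a\le2$. Finally, for $a>2$ and under a local condition on lagged pairs, the bivariate probit estimators have the same limit laws at interior points as for independent data.

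\ppn\textbf{Keywords:} empirical copula process; Stute's representation; strong mixing; Kiefer process; Bernstein inequality; transformation kernel density estimator.
\end{abstract}

\section{Introduction}

Copulas are the standard way of describing dependence separately from marginal behaviour. If a random vector $X$ in $\R^d$ has continuous marginal distribution functions $F_1,\dots,F_d$, its copula $C$ is the distribution function of $U=(F_1(X_1),\dots,F_d(X_d))$ (Sklar, 1959). The margins are rarely known. Given observations at times $t=1,\dots,n$, inference therefore uses the pseudo-observations $\hat U_{tj}=R_{tj}/(n+1)$, where $R_{tj}$ is the rank of $X_{tj}$ within the $j$th coordinate, in place of the genuine $U_{tj}=F_j(X_{tj})$.

\ppn The effect of this substitution is described by Stute's representation. Let $C_n$ and $\hat C_n$ be the empirical distribution functions of the $U_t$ and of the $\hat U_t$, and put
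\[
\B_n=\sqrt n(C_n-C),\qquad \C_n=\sqrt n(\hat C_n-C),\qquad
\G_n(u)=\B_n(u)-\sum_{j=1}^d\dot C_j(u)\B_{nj}(u_j),
\]
where $\dot C_j=\partial C/\partial u_j$ and $\B_{nj}$ is the $j$th margin of $\B_n$. For independent observations,
\begin{equation}\label{eq:stute}
\|\C_n-\G_n\|_\infty=\Oas\big(n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}\big).
\end{equation}
This is due to Stute (1984) and Tsukahara (2005), and to Segers (2012) under conditions that allow unbounded copula densities. Geenens, Charpentier and Paindaveine (2014) used (\ref{eq:stute}) to show that pseudo-observations do not alter the limit laws of their probit-transformation estimators of the copula density. Since so many applications concern financial time series, they singled out the absence of (\ref{eq:stute}) under weak dependence as a problem to be solved.

\ppn For dependent data, the weak convergence of $\C_n$ is well understood (Doukhan, Fermanian and Lang, 2009; B\"ucher and Volgushev, 2013). It holds when the strong mixing coefficients satisfy $\alpha(k)=O(k^{-a})$ with $a>1$, by the results of Rio (2017, Chapter 7), but it gives no rate. Rates have been studied for the univariate analogue, the Bahadur representation of quantiles; see Babu and Singh (1978), Wu (2005) and Wendler (2011). A companion problem is the almost sure approximation of $\B_n$ by Gaussian processes. Following Berkes and Philipp (1977), it was solved under strong mixing by Yoshihara (1979) for $d=1$ and $a>3$, and by Dhompongsa (1984) for $a>d+2$, with errors that decay logarithmically. Dedecker, Merlev\`ede and Rio (2013, 2014) reached polynomial rates for all $a>1$, but for other dependence coefficients; in particular, their multivariate theorem requires absolute regularity, which is stronger than strong mixing. Cattaneo, Masini and Underwood (2026) give a recent comparison of such couplings.

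\ppn Three difficulties stand between these results and (\ref{eq:stute}). First, the remainder is a maximum over polynomially many thin strips. The usual exponential inequalities under strong mixing charge a polynomially small probability for each strip, so that the admissible values of $a$ grow with the size of the index set. Uniform rates for kernel estimators suffer in the same way (Bosq, 1998; Hansen, 2008). Secondly, a time series may linger in one strip, so that (\ref{eq:stute}) need not be true. Thirdly, serial tail dependence makes the densities of lagged pairs unbounded, and they should not be assumed bounded.

\ppn The purpose of this paper is to determine the polynomial order of the remainder for every $a>1$. The starting point is that the indicators of orthants can be placed in a Euclidean space at a logarithmic cost, and that in Euclidean space the covariance inequality for strong mixing does not depend on the dimension. Section \ref{sec:ineq} turns this into a Bernstein inequality with a single exceptional event. Section \ref{sec:asympt} gives the Gaussian approximation, Stute's representation, examples showing that the exponents cannot be improved, and the consequences for the probit estimators. Section \ref{sec:ccl} concludes, and the proofs are in the Appendix.

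\section{A uniform Bernstein inequality under strong mixing}\label{sec:ineq}

\subsection{Setting and a comparison of coefficients}

Throughout, $(U_t)_{t\in\mathbb Z}$ is a strictly stationary sequence in $[0,1]^d$ with uniform margins, and $C$ denotes both the distribution function and the law of $U_0$. With $\Fs_t=\sigma(U_s:s\le t)$, set
\[
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\P(A\cap B)-\P(A)\P(B)|,\qquad
\alpha(k)=\alpha\big(\Fs_0,\sigma(U_t:t\ge k)\big).
\]
A box is a product of intervals $(x,y]$. For a function $H$ on the cube, $H(R)$ is its increment over the box $R$. Write
\[
S_n(f)=\sum_{t=1}^n\{f(U_t)-\E f(U_0)\},\qquad \sigma_q^2(f)=q^{-1}\var S_q(f).
\]
The symbol $\lesssim$ hides a constant, and $K_d$ is a constant depending only on $d$.

\begin{proposition}\label{prop:comp}
Let $\mu$ be a random probability measure on $[0,1]^D$ whose mean has uniform margins. Let $\Ms$ be a $\sigma$-field with $\alpha(\Ms,\sigma(\mu))\le\alpha$, where $0<\alpha\le1/4$. Then
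\[
\E\sup_{x}\big|\E(\mu[0,x]\mid\Ms)-\E\mu[0,x]\big|\le K_D\,\alpha\log^D(1/\alpha).
\]
The order of the right-hand side as $\alpha\to0$ cannot be improved.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

\noindent When $\mu$ is a point mass, the left-hand side is a weak $\beta$-coefficient of the type introduced by Dedecker and Prieur (2005). The proposition says that strong mixing controls it up to logarithms. The closest earlier idea is Rio's (2017, Chapter 7) use of dyadic intervals and random signs to bound the second moment of $\|\B_n\|_\infty$.

\subsection{The inequality}

Let $\Vs$ be the class of functions $f(u)=\int\ind{u\le x}\,\nu(dx)$, where $\nu$ is a signed measure on $[0,1]^d$ of total variation at most one. Up to a constant factor, $\Vs$ contains the indicators of all boxes. It also contains all translates and dilations of a smooth product kernel of bounded variation, on the uniform or on the probit scale.

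\begin{theorem}\label{thm:bern}
Let $1\le q\le n$ and $\alpha(q)\le\alpha$, where $0<\alpha\le1/4$. There is an event $\Omega_{n,q}$ with
\[
\P(\Omega_{n,q}^c)\le K_d\,\frac nq\,\alpha\log^{2d}(1/\alpha)
\]
such that, for every $f\in\Vs$ and every $x>0$,
\[
\P\Big(\Omega_{n,q}\cap\Big\{\max_{m\le n}|S_m(f)|>3\sigma_q(f)\sqrt{nx}+6q(1+x)\Big\}\Big)\le4e^{-x}.
\]
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\noindent The event $\Omega_{n,q}$ does not depend on $f$, so a union bound multiplies only the exponential term. For absolutely regular sequences, such an event is supplied by the coupling of Berbee (1979), at the cost $(n/q)\beta(q)$. That coupling is not available under strong mixing, but on $\Vs$ its main consequence survives.

\section{Asymptotic properties}\label{sec:asympt}

The following assumption is in force from now on.

\begin{assumption}\label{ass:mix}
The sequence $(X_t)$ is strictly stationary, has continuous margins and almost surely no ties within a coordinate, and $\alpha(k)=O(k^{-a})$ for some $a>1$.
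\end{assumption}

\subsection{The empirical process of the genuine observations}

Let $W$ be the centred Gaussian process on $[0,1]^d$ with
\[
\E\,W(u)W(v)=\sum_{k\in\mathbb Z}\cov\big(\ind{U_0\le u},\ind{U_k\le v}\big).
\]
Because
\begin{equation}\label{eq:minsum}
\sum_{k\ge0}\min\{\delta,\alpha(k)\}\lesssim\delta^{1-1/a}\qquad(0<\delta\le1),
\end{equation}
the variance of $W(u)-W(v)$ is $O(|u-v|^{1-1/a})$, and $W$ may be taken to have H\"older continuous paths.

\begin{theorem}\label{thm:kiefer}
Under Assumption \ref{ass:mix}, in any dimension $d\ge1$, there are a constant $\kappa$ and independent copies $W_1,W_2,\dots$ of $W$, on an extension of the probability space, such that
\[
\Big\|\sqrt n\,\B_n-\sum_{t=1}^nW_t\Big\|_\infty=\Oas\big(n^{\max\{1/(a+1),\,1/3\}}(\log n)^\kappa\big).
\]
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\noindent Up to logarithms, this is the rate that Dedecker, Merlev\`ede and Rio (2014) obtained under absolute regularity. The proof follows their plan of combining Kantorovich duality with the Lindeberg method (see also Rio, 1995). The new step is to carry out the whole expansion in Euclidean and Hilbert--Schmidt norms, where strong mixing suffices.

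\subsection{The empirical copula process}

Let $d\ge2$ and $\omega(u)=u(1-u)$. The next assumption consists of Conditions 2.1 and 4.1 of Segers (2012).

\begin{assumption}\label{ass:cop}
Each $\dot C_j$ exists and is continuous on $\{0<u_j<1\}$. Each second derivative $\ddot C_{ij}$ exists and is continuous on $\{0<u_i,u_j<1\}$, and there $|\ddot C_{ij}(u)|\le K\min\{1/\omega(u_i),1/\omega(u_j)\}$ for a constant $K$.
\end{assumption}

\begin{assumption}\label{ass:lag}
There is a constant $K$ such that, for all $j$ and all $k\ge1$, the pair $(U_{0j},U_{kj})$ has a density whose value at $(u,v)$ is at most $K\min\{1/\omega(u),1/\omega(v)\}$.
\end{assumption}

\noindent Set $\dot C_j(u)=0$ when $u_j\in\{0,1\}$. Assumption \ref{ass:lag} is the growth bound that Geenens et al.\ (2014) impose on the copula density, now imposed on the lagged copulas. It allows serial tail dependence. If a coordinate is a Markov chain, the bound at lag one implies it at every lag, by the Chapman--Kolmogorov equation. It involves one coordinate at a time, so vectors of consecutive values of a scalar series are covered.

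\begin{theorem}\label{thm:stute}
Let Assumptions \ref{ass:mix} and \ref{ass:cop} hold.
\begin{itemize}
\item[(i)] If Assumption \ref{ass:lag} also holds, then
\[
\|\C_n-\G_n\|_\infty=\Oas\Big(n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}+n^{\frac1{a+1}-\frac12}(\log n)^{d+2}\Big).
\]
In particular, (\ref{eq:stute}) holds whenever $a>3$.
\item[(ii)] Without Assumption \ref{ass:lag},
\[
\|\C_n-\G_n\|_\infty=\Oas\Big(n^{-\frac{a-1}{4a}}(\log n)^{1/2}(\log\log n)^{1/4}\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\noindent The dimension enters only through constants and a power of $\log n$. The proof gives the same bounds for the Bahadur--Kiefer remainder of each uniform marginal quantile process. Moreover, $\G_n$ is a bounded linear image of $\B_n$. Under Assumptions \ref{ass:mix}--\ref{ass:lag}, Theorems \ref{thm:kiefer} and \ref{thm:stute} therefore approximate $\C_n$ almost surely by copies of its Gaussian limit, with uniform error $n^{\max\{1/(a+1),1/3\}-1/2}$ up to logarithms.

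\subsection{Optimality of the exponents}

\begin{theorem}\label{thm:sharp}
For every $a>1$ there are two bivariate sequences satisfying Assumption \ref{ass:mix}, both with $C(u,v)=uv$, that have the following properties.
\begin{itemize}
\item[(i)] For the first, the densities of $(U_0,U_k)$, $k\ge1$, are uniformly bounded, and $\|\C_n-\G_n\|_\infty$ is not $o_P(n^{1/(a+1)-1/2})$. Moreover, for no choice of independent copies $W_t$ of $W$ is $\|\sqrt n\,\B_n-\sum_{t\le n}W_t\|_\infty$ of order $o_P(n^{1/(a+1)})$.
\item[(ii)] For the second, $\|\C_n-\G_n\|_\infty$ is not $o_P(n^{-(a-1)/(4a)})$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\noindent Thus $a=3$ is the threshold for (\ref{eq:stute}) under Assumption \ref{ass:lag}, and it remains so if the lagged densities are required to be bounded. With no condition on lagged pairs, no polynomial mixing rate guarantees (\ref{eq:stute}). The exponent in Theorem \ref{thm:kiefer} is optimal for $1<a\le2$, as was already known under absolute regularity.

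\subsection{The probit-transformation estimators}

Let $d=2$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $Z_t=\Phi^{-1}(U_t)$, $\hat Z_t=\Phi^{-1}(\hat U_t)$ and $z=\Phi^{-1}(u)$, coordinate by coordinate. As in the theory of Geenens et al.\ (2014), the kernel is Gaussian and the bandwidth matrix is $h^2I$. Define the local moments
\[
\hat m_\nu(z)=\frac1{nh^2}\sum_{t=1}^n g_\nu\Big(\frac{\hat Z_t-z}h\Big),\qquad g_\nu(y)=y_1^{\nu_1}y_2^{\nu_2}\phi(y_1)\phi(y_2),\qquad \nu_1+\nu_2\le2 .
\]
A vector $m$ of such moments determines a mass $m_0$, a mean $\mu$ and a covariance matrix $\Sigma$. Put
\[
\Psi_0(m)=m_0,\qquad\Psi_1(m)=m_0e^{-|\mu|^2/2},\qquad\Psi_2(m)=m_0(\det\Sigma)^{-1/2}e^{-\mu^T\Sigma^{-1}\mu/2}.
\]
The local likelihood equations (Loader, 1996) match local moments, so
\[
\hat c^{(p)}(u)=\Psi_p(\hat m(z))/\{\phi(z_1)\phi(z_2)\}
\]
is the naive estimator for $p=0$, the local log-linear estimator for $p=1$, and the local log-quadratic estimator for $p=2$. Let $m^*$ and $c^{*(p)}$ be the versions computed from the genuine $Z_t$. Let $c_h^{(p)}$ be the deterministic version computed from $\E m^*$. It does not involve the serial dependence, so the smoothing bias $c_h^{(p)}-c$ is that of the independent case.

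\begin{assumption}\label{ass:loc}
There are $K$ and $k_0$ such that, for every square $R$ of side $r$ in the open set $O$ below, $\P(U_0\in R,U_k\in R)$ is at most $Kr^4$ for $k\ge k_0$, and at most $Kr^3$ for $1\le k<k_0$.
\end{assumption}

\noindent This holds if the densities of $(U_0,U_k)$ are uniformly bounded on $O\times O$. The weaker bound at short lags accommodates pairs of consecutive values of a scalar series.

\begin{theorem}\label{thm:probit}
Let Assumption \ref{ass:mix} hold, and let $C$ have a continuous positive density $c$ on an open set $O\subset(0,1)^2$. Let $u\in O$, $p\in\{0,1,2\}$ and $h=n^{-\gamma+o(1)}$ with $\gamma>0$.
\begin{itemize}
\item[(i)] If $\gamma<a/(2a+2)$, then $\hat c^{(p)}(u)-c^{*(p)}(u)=o_P((nh^2)^{-1/2})$.
\item[(ii)] If $a>2$, Assumption \ref{ass:loc} holds and $\gamma<1/2$, then the same is true, and
\[
\sqrt{nh^2}\big(\hat c^{(p)}(u)-c_h^{(p)}(u)\big)\overset{\mathcal L}{\longrightarrow}\mathcal N\Big(0,\frac{v_p\,c(u)}{4\pi\phi(z_1)\phi(z_2)}\Big),\qquad v_0=v_1=1,\quad v_2=\frac52 .
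\]
\item[(iii)] If $a>2$, Assumption \ref{ass:loc} holds and $\gamma<(a-1)/(2a+2)$, then, uniformly on compact subsets of $O$,
\[
\hat c^{(p)}-c_h^{(p)}=\Oas\big(\{\log n/(nh^2)\}^{1/2}\big).
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

\noindent Part (i) covers, for every $a>1$, the whole range $\gamma<1/4$ treated by Geenens et al.\ (2014) for independent data. For kernel estimators based on genuine observations, limit laws as in (ii) go back to Robinson (1983). The range in (iii) contains the usual choices $\gamma=1/6$ and $\gamma=1/10$ for every $a>2$.

\section{Concluding remarks}\label{sec:ccl}

Under the assumptions above, the mixing exponent plays three roles. For $a>1$, the empirical copula process has linear and Gaussian approximations with polynomial rates. For $a>2$, the probit estimators have the limit laws of the independent case. For $a>3$, Stute's representation has its classical rate, and this threshold cannot be lowered.

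\ppn Some points are left open. The logarithmic factors have not been optimised, and whether (\ref{eq:stute}) holds at $a=3$ is not decided. The exponent $1/3$ in Theorem \ref{thm:kiefer} is not claimed to be optimal for $a>2$. Theorem \ref{thm:probit} concerns interior points and deterministic scalar bandwidths. Finally, Theorems \ref{thm:bern} and \ref{thm:kiefer} require no smoothness of $C$, and so apply outside copula modelling.

\appendix
\section{Appendix}

The proofs rest on the following covariance inequality, which is essentially due to Dehling and Philipp (1982). The norm $|\cdot|$ is Euclidean for vectors and Hilbert--Schmidt for tensors.

\begin{lemma}\label{lem:cov}
Let $Y$ and $Y'$ be random vectors in a Euclidean space, measurable for $\mathcal A$ and $\mathcal B$ respectively, with $|Y|\le b$ and $|Y'|\le b'$. Then
\[
|\E\langle Y,Y'\rangle-\langle\E Y,\E Y'\rangle|\le8bb'\alpha(\mathcal A,\mathcal B),\qquad
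\E|\E(Y'\mid\mathcal A)-\E Y'|\le8b'\alpha(\mathcal A,\mathcal B).
\]
\end{lemma}
\begin{proof}
By approximation, take $Y$ and $Y'$ constant on finite partitions $(A_i)$ and $(B_j)$. The numbers $a_{ij}=\P(A_i\cap B_j)-\P(A_i)\P(B_j)$ satisfy $|\sum a_{ij}s_is_j'|\le4\alpha(\mathcal A,\mathcal B)$ for all signs $s_i,s'_j$. Grothendieck's inequality states that replacing signs by vectors of norm at most one multiplies such a bound by a universal constant, which is less than $2$. This gives the first claim. For the second, let $Y$ be the unit vector in the direction of $\E(Y'\mid\mathcal A)-\E Y'$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:comp}}

Let $\mathcal D_J$ be the family of boxes whose sides are dyadic intervals of lengths between $2^{-J}$ and $1$. There are $(J+1)^D$ shapes, and the boxes of each shape partition $(0,1]^D$. Hence $\zeta=(\mu(R))_{R\in\mathcal D_J}$ has norm at most $(J+1)^{D/2}$.

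If $x$ lies on the grid of mesh $2^{-J}$, then $(0,x]$ is a disjoint union of at most $(J+1)^D$ boxes of $\mathcal D_J$. By the Cauchy--Schwarz inequality, the supremum over the grid is at most $(J+1)^{D/2}|\E(\zeta\mid\Ms)-\E\zeta|$. By Lemma \ref{lem:cov}, its expectation is at most $8\alpha(J+1)^D$. Passing to all $x$ adds at most $D2^{-J}$, by monotonicity and uniformity of the margins of $\E\mu$. Take $J=\lceil\log_2(1/\alpha)\rceil$.

For optimality, let $\theta$ be uniform on the cube and $\Ms=\sigma(\theta)$. Let $\mu$ be the point mass at a vector with conditional density $1+\varepsilon\prod_jH(x_j-\theta_j)$, where $H(x)=\cot(\pi x)\ind{\mathrm{dist}(x,\mathbb Z)\ge\varepsilon^{1/D}}$. Truncated Hilbert transforms on the circle are uniformly bounded on $L^2$, so $\alpha(\Ms,\sigma(\mu))\lesssim\varepsilon$. The set $\prod_j(\theta_j,\theta_j+1/4]$, taken modulo one, is a union of at most $2^D$ boxes. Its conditional probability exceeds its volume by a quantity of exact order $\varepsilon\log^D(1/\varepsilon)$. \qed

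\subsection*{Proof of Theorem \ref{thm:bern}}

For $1\le b\le n/q$, let $\mu_b$ be the empirical measure of $U_{(b-1)q+1},\dots,U_{bq}$, and write $\Gs_b=\Fs_{bq}$ for all integers $b$. Put
\[
\delta_b=\sup_{x\in[0,1]^{2d}}\big|\E\{(\mu_b\otimes\mu_b)[0,x]\mid\Gs_{b-2}\}-\E(\mu_b\otimes\mu_b)[0,x]\big|,\qquad
\Omega_{n,q}=\Big\{\sum_b\delta_b\le1\Big\}.
\]
Proposition \ref{prop:comp} with $D=2d$ and Markov's inequality give the bound on $\P(\Omega^c_{n,q})$.

Fix $f\in\Vs$, with measure $\nu$, and let $Y_b=\int f\,d\mu_b$, so that $|Y_b|\le1$. The measure $\mu_b$ is a margin of $\mu_b\otimes\mu_b$. Integration against $\nu$ and $\nu\otimes\nu$ therefore gives
\[
|\E(Y_b\mid\Gs_{b-2})-\E Y_b|\le\delta_b,\qquad|\E(Y_b^2\mid\Gs_{b-2})-\E Y_b^2|\le\delta_b .
\]
It follows that
\[
\var(Y_b\mid\Gs_{b-2})\le\E\{(Y_b-\E Y_b)^2\mid\Gs_{b-2}\}\le\sigma_q^2(f)/q+3\delta_b .
\]
The variables $Y_b-\E(Y_b\mid\Gs_{b-2})$ form two martingale difference sequences bounded by $2$, one for each parity of $b$. On $\Omega_{n,q}$, each has total conditional variance at most $v=n\sigma_q^2(f)/q^2+3$. By Freedman's (1975) inequality, the probability that $\Omega_{n,q}$ occurs and one of the two martingales ever exceeds $\sqrt{2vx}+4x/3$ in absolute value is at most $4e^{-x}$.

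On the rest of $\Omega_{n,q}$, the conditional means contribute at most $q$ to $S_m(f)$, and an incomplete block contributes at most $2q$. Hence
\[
|S_m(f)|\le2q\big(\sqrt{2vx}+4x/3\big)+3q\le3\sigma_q(f)\sqrt{nx}+6q(1+x).\eqno\qed
\]

\subsection*{Proof of Theorem \ref{thm:kiefer}}

It suffices to treat $1<a\le2$. The $W_t$ are constructed successively on the periods $2^L<t\le2^{L+1}$. Fix one period, put $n=2^L$, and relabel its times $1,\dots,n$. Let $\Ms$ be generated by $\Fs_0$ and the auxiliary uniform variables used in earlier periods. These are independent of the data, so adjoining them to the past does not change $\alpha(k)$.

In this proof, $\preceq$ hides a constant times a power of $\log n$. Write $a_k=(1+k)^{-a}$, and let $q\le n$ be a power of two of exact order $n^{1/(a+1)}$. Then
\begin{equation}\label{eq:q}
nq^{-a}\preceq q,\qquad\sum_{k\le q}(1+k)^{1-a}\preceq q^{2-a}.
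\end{equation}

\ppn\emph{Step 1: a Euclidean representation.} Let $J$ be a large constant multiple of $L$. Let $e_t$ list the indicators, evaluated at $t$, of the dyadic subintervals of $\{1,\dots,n\}$ of length at least $q$. Put
\[
\zeta_t=\big(\ind{U_t\in R}-C(R)\big)_{R\in\mathcal D_J},\qquad\xi_t=e_t\otimes\zeta_t,\qquad\eta_t=e_t\otimes\big(W_t(R)\big)_{R\in\mathcal D_J},
\]
where, for now, the $W_t$ are independent of everything else. These vectors have dimension polynomial in $n$, and $|\xi_t|\preceq1$. By Lemma \ref{lem:cov}, $\E|\eta_t|^2=|e_t|^2\sum_k\E\langle\zeta_0,\zeta_k\rangle\preceq1$. As $\eta_t$ is Gaussian, also $\E|\eta_t|^3\preceq1$.

Let $T_s=\xi_1+\dots+\xi_s$. Steps 2 and 3 show that
\begin{equation}\label{eq:dual}
\Big|\E F(T_n)-\E F\Big(\sum_{t\le n}\eta_t\Big)\Big|\preceq q,
\end{equation}
uniformly over $\Ms$-measurable random functions $F$ that vanish at $0$ and are $1$-Lipschitz for the maximum norm.

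\ppn\emph{Step 2: smoothing.} Let $N$ be an independent standard normal vector, and replace $F(x)$ by $\bar F(x)=\E\{F(x+qN)\mid\Ms\}$. This changes $F$ by at most $q\E\|N\|_\infty\preceq q$. The function $F$ is also $1$-Lipschitz for the Euclidean norm. Gaussian integration by parts gives
\begin{align*}
\partial_{ij}\bar F(x)&=q^{-1}\E\{\partial_iF(x+qN)N_j\mid\Ms\},\\
\partial_{ijk}\bar F(x)&=q^{-2}\E\{\partial_iF(x+qN)(N_jN_k-\ind{j=k})\mid\Ms\}.
\end{align*}
Applying Bessel's inequality for each $i$, and summing over $i$, yields
\begin{equation}\label{eq:der}
|\nabla\bar F|\le1,\qquad|\nabla^2\bar F|\le q^{-1},\qquad|\nabla^3\bar F|\le\sqrt2\,q^{-2}.
\end{equation}

\ppn\emph{Step 3: the Lindeberg expansion.} The functions $f_t(x)=\E\{\bar F(x+\eta_{t+1}+\dots+\eta_n)\mid\Ms\}$ also satisfy (\ref{eq:der}). The difference in (\ref{eq:dual}), with $\bar F$ in place of $F$, equals $\sum_t\Delta_t$, where
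\[
\Delta_t=\E f_t(T_{t-1}+\xi_t)-\E f_t(T_{t-1}+\eta_t).
\]
Fix $t$. Write $H_s=\nabla^2f_t(T_s)$, $\Lambda_t=\E\,\eta_t\eta_t^T$ and $\Gamma_{tk}=\E\,\xi_{t-k}\xi_t^T$ for $0\le k<t$. Up to an error $\preceq q^{-2}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Delta_t=\E\langle\nabla f_t(T_{t-1}),\xi_t\rangle+\tfrac12\E\langle H_{t-1},\xi_t\xi_t^T-\Lambda_t\rangle .
\end{equation}

Let $A$ be a random matrix with $|A|\le1$, measurable for $\Ms\vee\Fs_s$, where $0\le s<t-k$. Lemma \ref{lem:cov}, applied to $A^T\xi_{t-k}$ and the centred vector $\xi_t$, gives $|\E\langle A,\xi_{t-k}\xi_t^T\rangle|\preceq a_k$. In particular, $|\Gamma_{tk}|\preceq a_k$. Applying the lemma also to $A$ and $\xi_{t-k}\xi_t^T$ shows that
\[
|\E\langle A,\xi_{t-k}\xi_t^T-\Gamma_{tk}\rangle|\preceq\min(a_k,a_{t-k-s}).
\]
Now expand $H_{t-k-1}=H_0+\sum_{s=1}^{t-k-1}(H_s-H_{s-1})$. Here $|H_0|\le q^{-1}$ and $|H_s-H_{s-1}|\preceq q^{-2}$. Also, $\sum_l\min(a_k,a_l)\lesssim(1+k)^{1-a}$ and $|H_{t-1}-H_{t-k-1}|\preceq kq^{-2}$. Consequently,
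\begin{equation}\label{eq:key}
\big|\E\langle H_{t-k-1},\xi_{t-k}\xi_t^T\rangle-\langle\E H_{t-1},\Gamma_{tk}\rangle\big|\preceq q^{-2}(1+k)^{1-a}+q^{-1}a_{t-k}.
\end{equation}

In the first term of (\ref{eq:taylor}), write
\[
\nabla f_t(T_{t-1})=\nabla f_t(0)+\sum_{k=1}^{t-1}\{\nabla f_t(T_{t-k})-\nabla f_t(T_{t-k-1})\}.
\]
By Lemma \ref{lem:cov}, the contribution of $\nabla f_t(0)$ is $\preceq a_t$, and that of the $k$th summand is $\preceq q^{-1}a_k$. Use this bound for $k>q$. For $k\le q$, replace the summand by $H_{t-k-1}\xi_{t-k}$, which by the same lemma costs $\preceq q^{-2}a_k$. Then apply (\ref{eq:key}) for $0\le k\le\min(q,t-1)$. The result is
\[
\Delta_t=\Big\langle\E H_{t-1},\ \tfrac12\Gamma_{t0}+\sum_{k=1}^{\min(q,t-1)}\Gamma_{tk}-\tfrac12\Lambda_t\Big\rangle+r_t,\qquad
|r_t|\preceq a_t+q^{-a}+q^{-1}\sum_{k=0}^{\min(q,t-1)}a_{t-k}.
\]
By (\ref{eq:q}), $\sum_t|r_t|\preceq q$.

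Put $\Gamma'_{tk}=\E(e_t\otimes\zeta_{t-k})\xi_t^T$ for $k\ge1$. Then $|\Gamma'_{tk}|\preceq a_k$ and $\Lambda_t=\Gamma_{t0}+\sum_{k\ge1}\{\Gamma'_{tk}+(\Gamma_{tk}')^T\}$. If $t$ is the $i$th element of its dyadic block of length $q$, then $e_{t-k}=e_t$ for $k<i$, so $\Gamma'_{tk}=\Gamma_{tk}$ for those $k$. Since $H_{t-1}$ is symmetric, these terms cancel, and the inner product above is $\preceq q^{-1}i^{1-a}$ in absolute value. Its sum over $t$ is $\preceq(n/q)q^{-1}q^{2-a}\preceq q$. This proves (\ref{eq:dual}).

\ppn\emph{Step 4: coupling.} We use the conditional Kantorovich--Rubinstein theorem (R\"uschendorf, 1985; Dedecker, Prieur and Raynaud de Fitte, 2006). It states that, from $\Ms$, $T_n$ and an independent uniform variable, one can construct a vector $T'$ with a prescribed integrable law $\nu$, independent of $\Ms$, such that
\[
\E\|T_n-T'\|_\infty=\sup_F\Big\{\E F(T_n)-\E\int F\,d\nu\Big\},
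\]
where $F$ ranges over the functions of Step 1. Take for $\nu$ the law of $\sum_t\eta_t$. With a further uniform variable, draw $(W_1,\dots,W_n)$ from its conditional law given $\sum_t\eta_t=T'$. These $W_t$ are independent copies of $W$, independent of $\Ms$ and hence of all earlier $W_t$, and $\E\|T_n-T'\|_\infty\preceq q$.

Let $D_m(x)=\sum_{t\le m}\{\ind{U_t\le x}-C(x)-W_t(x)\}$. If $q$ divides $m$ and $x$ is on the grid of mesh $2^{-J}$, then $D_m(x)$ is a sum of $\preceq1$ coordinates of $T_n-T'$. Passing to all $m\le n$ adds at most $q(1+\max_t\|W_t\|_\infty)$, whose mean is $\preceq q$. By monotonicity, passing to all $x$ adds at most $nd2^{-J}$ plus the sum of the largest oscillations of the $W_t$ on a grid cell. By H\"older continuity, this has bounded mean if $J/L$ is large enough. Thus
\[
\E\max_{m\le n}\|D_m\|_\infty\lesssim2^{L/(a+1)}L^{\kappa'}
\]
for some $\kappa'$. By Markov's inequality and the Borel--Cantelli lemma, the error on period $L$ is $\Oas(2^{L/(a+1)}L^{\kappa'+2})$. Summing over the periods completes the proof. \qed

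\subsection*{Proof of Theorem \ref{thm:stute}}

\emph{Step 1: a bound for all boxes.} Let $N$ be the power of two in $[n,2n)$, and put
\[
q=\lceil N^{1/(a+1)}(\log N)^{d+1}\rceil,\qquad\rho=q\log N.
\]
Then $\P(\Omega^c_{N,q})\lesssim(\log N)^{2d-(d+1)(a+1)}\le(\log N)^{-2}$, which is summable over powers of two. Apply Theorem \ref{thm:bern} with $x$ a large multiple of $\log N$. Almost surely, for all large $n$,
\begin{equation}\label{eq:unif}
|S_n(f)|\lesssim\sigma_q(f)\sqrt{n\log n}+\rho,
\end{equation}
simultaneously over any prescribed families in $\Vs$ of size polynomial in $N$.

In particular, (\ref{eq:unif}) holds for the boxes with vertices on the grid of mesh $1/N$. Any box lies between two such boxes whose probabilities differ by at most $2d/N$. Since $\sigma_q$ is a seminorm and $\sigma_q^2(f)\le q\var f(U_0)$, it follows that (\ref{eq:unif}) holds for the indicators of all boxes at once.

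\ppn\emph{Step 2: the displacement.} Fix $u\in[0,1]^d$. Let $v_j$ be the order statistic of $U_{1j},\dots,U_{nj}$ of rank $\min\{\lfloor(n+1)u_j\rfloor,n\}$, with $v_j=0$ for rank zero. As there are no ties,
\begin{equation}\label{eq:disp}
\hat C_n(u)=C_n(v),\qquad|\sqrt n(v_j-u_j)+\B_{nj}(v_j)|\le n^{-1/2}.
\end{equation}
All bounds below hold uniformly in $u$, almost surely for large $n$. Theorem \ref{thm:kiefer} and the law of the iterated logarithm for Gaussian random elements give
\begin{equation}\label{eq:lil}
\|\B_n\|_\infty\lesssim(\log\log n)^{1/2},\qquad|v_j-u_j|\lesssim\delta_n:=(\log\log n/n)^{1/2}.
\end{equation}

Put $\varepsilon=\rho/n$. The indicator of $\{u_j\le x\}$ has $\sigma_q^2\le q\,\omega(x)$. By (\ref{eq:unif}) and (\ref{eq:disp}), $|v_j-u_j|\lesssim\sqrt{\varepsilon\omega(v_j)}+\varepsilon$. As $\omega$ is $1$-Lipschitz, the same bound holds with $\omega(u_j)$ in place of $\omega(v_j)$.

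Let $I_j$ be the interval between $u_j$ and $v_j$. Call $j$ interior if $\omega(u_j)\ge M\varepsilon$, where $M$ is a large constant. Then
\begin{equation}\label{eq:cases}
\begin{aligned}
&|I_j|\lesssim\sqrt{\varepsilon\omega(u_j)}\quad\text{and}\quad\inf_{I_j}\omega\ge\omega(u_j)/2&&\text{if $j$ is interior},\\
&|I_j|\lesssim\varepsilon&&\text{otherwise}.
\end{aligned}
\end{equation}

\ppn\emph{Step 3: linearisation.} By (\ref{eq:disp}) and $0\le\dot C_j\le1$,
\begin{align*}
|\C_n(u)-\G_n(u)|\le{}&|\B_n(v)-\B_n(u)|+\sum_j|\B_{nj}(v_j)-\B_{nj}(u_j)|+dn^{-1/2}\\
&+\sqrt n\Big|C(v)-C(u)-\sum_j\dot C_j(u)(v_j-u_j)\Big| .
\end{align*}
In the last absolute value, replace $v_j$ by $u_j$ for each non-interior $j$. This costs $O(\varepsilon)$, because $C$ is Lipschitz. Taylor's formula in the interior coordinates, Assumption \ref{ass:cop} and (\ref{eq:cases}) bound what remains by a constant times
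\[
\sum_{i,j\text{ interior}}\frac{|I_i|\,|I_j|}{\sqrt{\omega(u_i)\omega(u_j)}}\lesssim\varepsilon .
\]
So the last term is $O(\rho/\sqrt n)$.

\ppn\emph{Step 4: oscillations.} The increments of $\B_n$ and $\B_{nj}$ above are sums of at most $2d$ terms $\pm\B_n(R)$ in all, where each box $R$ has some $I_j$ as its $j$th side.

Under Assumption \ref{ass:lag}, (\ref{eq:cases}) gives $\P(U_0\in R,U_k\in R)\lesssim\varepsilon$ for all $k\ge1$ and every box of this form. Indeed, this probability is $O(|I_j|^2/\omega(u_j))$ if $j$ is interior, and at most $|I_j|$ otherwise. Hence $\sigma_q^2(\mathbf 1_R)\lesssim\delta_n+q\varepsilon$. Since $nq\varepsilon\log n\le\rho^2$, (\ref{eq:unif}) yields
\[
|\B_n(R)|\lesssim(\delta_n\log n)^{1/2}+\rho/\sqrt n,
\]
which proves (i).

In general, each covariance in $\sigma_q^2(\mathbf 1_R)$ is at most $\min\{|I_j|,\alpha(k)\}$. By (\ref{eq:minsum}), $\sigma_q^2(\mathbf 1_R)\lesssim\delta_n^{1-1/a}$. Then (\ref{eq:unif}) gives (ii), the term $\rho/\sqrt n$ being negligible because $2(a+1)<4a$. \qed

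\subsection*{Proof of Theorem \ref{thm:sharp}}

\emph{The common construction.} Let $\ell_1=10$ and $\ell_{r+1}=\ell_r^3$. Independently for each $s\in\mathbb Z$ and $r\ge1$, a burst of type $r$ starts at time $s$ with probability $\ell_r^{-a-1}$, and covers the times $s,\dots,s+\ell_r-1$. Almost surely, each time is covered by finitely many bursts. Assign it to the longest, taking the earliest in case of equality. A time covered by no burst is free. A burst is intact if all its times are assigned to it. A given burst of type $r$ is intact with probability $1-O(\ell_r^{-a})$.

Each burst and each free time carries its own independent randomness, including a fair coin. The coin selects $(0,1/2]$ or $(1/2,1]$, and the second coordinates at the corresponding times are drawn independently and uniformly from that interval. Write $\epsilon_t=\ind{U_{t2}\le1/2}-1/2$. The first coordinates, specified below, are uniform, have no ties, and are independent of the second ones given the positions of the bursts. Thus $C(u,v)=uv$.

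The probability that some burst covers both $0$ and $k$ is at most $\sum_{r:\ell_r>k}\ell_r^{-a}\lesssim k^{-a}$. Deleting all such bursts makes $(U_t)_{t\le0}$ and $(U_t)_{t\ge k}$ independent. Hence $\alpha(k)\lesssim k^{-a}$. Finally, for $R=I\times(0,1/2]$,
\begin{equation}\label{eq:GR}
\sqrt n\,\G_n(R)=\sum_{t\le n}\big(\ind{U_{t1}\in I}-|I|\big)\epsilon_t .
\end{equation}

\ppn\emph{Part (i).} At free times, let $U_{t1}$ be uniform. In a burst of type $r$, write $\ell=\ell_r$ and $w=\ell^{-a}/100$, and let the first coordinates be
\[
\theta+w(\pi_i-\tau_i)/\ell\pmod 1,\qquad i=1,\dots,\ell .
\]
Here $\theta$ is uniform, $\pi$ is a uniform permutation of $1,\dots,\ell$, and the $\tau_i$ are uniform on $(0,1/2)$, all independent.

The difference of two of these values has density at most $2/w$, supported where its absolute value lies in $[w/(2\ell),w]$. These supports are disjoint for different types. Two given times are assigned to the same burst of type $r$ with probability at most $\ell^{-a}=100w$. Their second coordinates have joint density at most $2$. Therefore $(U_0,U_k)$ has density at most $401$.

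Let $n=\lfloor\ell^{a+1}\rfloor$ and $r\to\infty$. With probability tending to $1-e^{-1}$, there is an intact burst of type $r$ within $\{1,\dots,n\}$ for which $I=(\theta,\theta+w]$ lies in $(0,1]$. Take the first one, and let $R=I\times(0,1/2]$.

Reversing its coin changes (\ref{eq:GR}) by $\ell(1-w)$. So $\sqrt n|\G_n(R)|\ge\ell/3$ with conditional probability at least $1/2$. On the other hand, at most $(n+1)w+1$ pseudo-observations have first coordinate in $I$, so $\sqrt n|\C_n(R)|\le\ell/50+1$. As $\ell\sim n^{1/(a+1)}$, the first claim follows.

In the same way, $\sqrt n|\B_n(R)|\ge\ell/2$ with conditional probability at least $1/2$. For a fixed interval $I$ of length $w$, the bounded densities and (\ref{eq:minsum}) give
\[
\var\sum_{t\le n}W_t\big(I\times(0,1/2]\big)\lesssim n(w+w^{2-2/a})\lesssim\ell+\ell^{3-a}.
\]
By a union bound on a polynomial grid and H\"older continuity, the supremum of these Gaussian sums over all such $I$ is $O_P(\{(\ell+\ell^{3-a})\log\ell\}^{1/2})=o_P(\ell)$. This proves the second claim.

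\ppn\emph{Part (ii).} Let $\lambda_r\sim\ell_r^{-a}$ be the probability that time $0$ is assigned to a burst of type $r$. Put $x_r=1/2+\sum_{s>r}\lambda_s$ and $I_r=(x_r,x_r+\lambda_r]$. Draw the first coordinates independently: uniformly on $I_r$ in a burst of type $r$, and uniformly on the complement of $\bigcup_rI_r$ at free times. Let $n=\lfloor\lambda_r^{-2}\rfloor$ and $R=I_r\times(0,1/2]$.

By Theorem \ref{thm:kiefer}, $\B_{n1}(x_r)$ converges in law to $W(1/2,1)$ as $r\to\infty$. This limit is nondegenerate, because the free times contribute conditionally independent noise. So the event $E_r=\{\B_{n1}(x_r)\ge2\}$ has probability bounded away from zero. On $E_r$, for large $r$, the sets
\[
A=\{t\le n:U_{t1}\in I_r\},\qquad\hat A=\{t\le n:\hat U_{t1}\in I_r\}
\]
are disjoint.

The set $\hat A$ has $n\lambda_r+O(1)=O(\sqrt n)$ elements and depends only on the first coordinates. Given these, each $U_{t2}$ is uniform. The sample median of the $U_{t2}$ is $1/2+O_P(n^{-1/2})$. Hence $\ind{\hat U_{t2}\le1/2}$ and $\ind{U_{t2}\le1/2}$ differ for only $O_P(1)$ indices in $\hat A$. Together with (\ref{eq:GR}) and $\lambda_r\sum_{t\le n}\epsilon_t=O_P(1)$, this gives
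\[
\sqrt n\,\{\G_n(R)-\C_n(R)\}=\sum_{t\in A}\epsilon_t-\sum_{t\in\hat A}\epsilon_t+O_P(1).
\]

Given the bursts and the first coordinates, the difference of the two sums is a weighted sum of independent signs. On $E_r$, each intact burst of type $r$ within $\{1,\dots,n\}$ has weight $\ell_r/2$. There are $n\ell_r^{-a-1}(1+o_P(1))$ such bursts, since $n\ell_r^{-a-1}\to\infty$. By the Paley--Zygmund inequality, the difference exceeds a constant times
\[
(n\ell_r^{1-a})^{1/2}\sim n^{1/2-(a-1)/(4a)}
\]
in absolute value, with probability bounded away from zero. \qed

\subsection*{Proof of Theorem \ref{thm:probit}}

Let $f(z)=c(u)\phi(z_1)\phi(z_2)$, $y_t=(Z_t-z)/h$ and $\bar g(y)=e^{-|y|^2/4}$. For a continuous function $g$ with $|g|\lesssim\bar g$, put $M_n(g)=(nh^2)^{-1}\sum_tg(y_t)$. Then $\E M_n(g)\to f(z)\int g$.

By (\ref{eq:minsum}), $\sup_q\sigma_q^2(g(y_\cdot))\lesssim h^{2-2/a}$. Under Assumption \ref{ass:loc}, bounding $\bar g$ by a mixture of indicators of centred squares gives
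\begin{equation}\label{eq:pairs}
\E|g(y_0)g(y_k)|\lesssim h^4\quad(k\ge k_0),\qquad\E|g(y_0)g(y_k)|\lesssim h^3\quad(1\le k<k_0).
\end{equation}
For $a>2$, the variance bound then improves to $O(h^2+h^{4-4/a})=O(h^2)$. In both (i) and (ii), Chebyshev's inequality thus shows that
\begin{equation}\label{eq:lln}
M_n(g)\overset{P}{\longrightarrow}f(z)\int g .
\end{equation}
In particular, $m^*$ converges to the moment vector with mass $f(z)$, mean $0$ and covariance $I$. Each $\Psi_p$ is smooth near that vector.

\ppn\emph{Pseudo-observations.} Since $\max_t|\hat U_t-U_t|=O_P(n^{-1/2})$, with probability tending to one $|Z_t-z|>\sqrt h$ implies $|\hat Z_t-z|>\sqrt h/2$. The contribution of those points to any of the sums is smaller than every power of $n$.

By Theorem \ref{thm:kiefer}, the $\B_{nj}$ are asymptotically equicontinuous. Uniformly over the remaining points, therefore,
\[
\sqrt n(\hat Z_t-Z_t)=b_n+o_P(1),\qquad b_n=\big(\B_{nj}(u_j)/\phi(z_j)\big)_{j=1,2}=O_P(1).
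\]
The first two derivatives of $g_\nu$ are $O(\bar g(y))$ on the unit ball around $y$. As $nh^2\to\infty$, Taylor's formula gives
\[
\sqrt{nh^2}\,(\hat m_\nu-m_\nu^*)=\langle b_n,M_n(\nabla g_\nu)\rangle+o_P(1)\{1+M_n(\bar g)\}.
\]
This is $o_P(1)$, by (\ref{eq:lln}) and $\int\nabla g_\nu=0$. Part (i) and the first claim of (ii) follow.

\ppn\emph{Asymptotic normality.} Let $g$ be a real linear combination of the $g_\nu$. Put $G_t=\exp\{ig(y_t)/\sqrt{nh^2}\}-1$ and $\Pi_t=\prod_{s=1}^t(1+G_s)$. Since $\Pi_{t-1}=1+\sum_{s<t}\Pi_{s-1}G_s$,
\[
\E\Pi_t-\E\Pi_{t-1}\,\E(1+G_t)=\sum_{s<t}\big\{\E(\Pi_{s-1}G_sG_t)-\E(\Pi_{s-1}G_s)\,\E G_t\big\}.
\]
Here $|\Pi_{s-1}|=1$ and $|G_t|\le|g(y_t)|/\sqrt{nh^2}$. By (\ref{eq:pairs}) and Lemma \ref{lem:cov}, the term with lag $k=t-s$ is $O(\min\{h^4,\alpha(k)\}/(nh^2))$ for $k\ge k_0$, and $O(h^3/(nh^2))$ otherwise. Summing over $s$ and $t$ gives
\[
\big|\E\Pi_n-\{\E(1+G_1)\}^n\big|\lesssim h+h^{2-4/a}\longrightarrow0 .
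\]
So $\sqrt{nh^2}\{M_n(g)-\E M_n(g)\}$ has the same limit as for independent observations, namely $\mathcal N(0,f(z)\int g^2)$.

Now apply the delta method. At the limiting moment vector, the linearisation of $\Psi_p$ corresponds to $g=g_0$ for $p=0,1$, and to $g(y)=(2-|y|^2/2)g_0(y)$ for $p=2$. The values of $\int g^2$ are $1/(4\pi)$ and $5/(8\pi)$. This proves (ii).

\ppn\emph{The uniform rate.} As functions of $U_t$, both $g_\nu(y_t)$ and $\bar g(y_t)$ lie in a fixed multiple of $\Vs$, whatever $z$ and $h$. They satisfy $\sigma_q^2\lesssim h^2$ uniformly on compact subsets of $O$. Apply (\ref{eq:unif}) for all $n$ in $(N/2,N]$ and all $z$ in a polynomially fine grid, and extend to all $z$ by Lipschitz continuity. The condition on $\gamma$ ensures that $\rho=o(\sqrt{nh^2})$. Hence, uniformly,
\[
m^*-\E m^*=\Oas\big(\{\log n/(nh^2)\}^{1/2}\big),\qquad M_n(\bar g)=\Oas(1).
\]
Discard distant points as above. Then (\ref{eq:lil}) and the mean value theorem give $\hat m-m^*=\Oas(\{\log\log n/(nh^2)\}^{1/2})$, uniformly. The smoothness of $\Psi_p$ yields (iii). \qed

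\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Babu, G.J. and Singh, K. (1978). On deviations between empirical and quantile processes for mixing random variables. \emph{J. Multivariate Anal.} 8, 532--549.

Berbee, H.C.P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.

Berkes, I. and Philipp, W. (1977). An almost sure invariance principle for the empirical distribution function of mixing random variables. \emph{Z. Wahrsch. Verw. Gebiete} 41, 115--137.

Bosq, D. (1998). \emph{Nonparametric Statistics for Stochastic Processes}, 2nd ed. Springer.

B\"ucher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. \emph{J. Multivariate Anal.} 119, 61--70.

Cattaneo, M.D., Masini, R.P. and Underwood, W.G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

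Dedecker, J., Merlev\`ede, F. and Rio, E. (2013). Strong approximation results for the empirical process of stationary sequences. \emph{Ann. Probab.} 41, 3658--3696.

Dedecker, J., Merlev\`ede, F. and Rio, E. (2014). Strong approximation of the empirical distribution function for absolutely regular sequences in $\R^d$. \emph{Electron. J. Probab.} 19, no.~9.

Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields} 132, 203--236.

Dedecker, J., Prieur, C. and Raynaud de Fitte, P. (2006). Parametrized Kantorovich--Rubin\v{s}tein theorem and application to the coupling of random variables. In \emph{Dependence in Probability and Statistics}, 105--121. Springer.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.

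Dhompongsa, S. (1984). A note on the almost sure approximation of the empirical process of weakly dependent random vectors. \emph{Yokohama Math. J.} 32, 113--121.

Doukhan, P., Fermanian, J.-D. and Lang, G. (2009). An empirical central limit theorem with applications to copulas under weak dependence. \emph{Stat. Inference Stoch. Process.} 12, 65--87.

Freedman, D.A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

Geenens, G., Charpentier, A. and Paindaveine, D. (2014). Probit transformation for nonparametric kernel estimation of the copula density. arXiv:1404.4414.

Hansen, B.E. (2008). Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory} 24, 726--748.

Loader, C.R. (1996). Local likelihood density estimation. \emph{Ann. Statist.} 24, 1602--1618.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM Probab. Stat.} 1, 35--61.

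Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

Robinson, P.M. (1983). Nonparametric estimators for time series. \emph{J. Time Series Anal.} 4, 185--207.

R\"uschendorf, L. (1985). The Wasserstein distance and approximation theorems. \emph{Z. Wahrsch. Verw. Gebiete} 70, 117--129.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.

Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \emph{Publ. Inst. Statist. Univ. Paris} 8, 229--231.

Stute, W. (1984). The oscillation behavior of empirical processes: the multivariate case. \emph{Ann. Probab.} 12, 361--379.

Tsukahara, H. (2005). Semiparametric estimation in copula models. \emph{Canad. J. Statist.} 33, 357--375.

Wendler, M. (2011). Bahadur representation for $U$-quantiles of dependent data. \emph{J. Multivariate Anal.} 102, 1064--1079.

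Wu, W.B. (2005). On the Bahadur representation of sample quantiles for dependent sequences. \emph{Ann. Statist.} 33, 1934--1963.

Yoshihara, K. (1979). Note on an almost sure invariance principle for some empirical processes. \emph{Yokohama Math. J.} 27, 105--110.
\par}

\end{document}
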